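\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vect}{span}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Characterizing the Round Metric on the Utility Space with Finitely Many Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Round Metric from Finitely Many Voters}
\institute{}
\maketitle

\begin{abstract}
Durand, Kloeckner, Mathieu and Noirie characterized the round metric, up to scale, among smooth Riemannian metrics on the space of expected utilities over $m\geq4$ candidates. Their axioms are that the unanimity segment between any two non-opposite voters is geodesic, and that permutations of the candidates are isometries. We prove that the first axiom is needed only for segments ending at $m+1$ suitable fixed voters, while the second can be replaced by the equality of finitely many distances. The core is a Beltrami theorem on the $n$-sphere that uses only the great circles through $n+3$ points. No set of $m-3$ voters suffices. If the second axiom is kept, one fixed voter is enough, outside an explicit finite list. For $m=4$ this list is exact, as shown by a symmetric metric that is not round.
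\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
Expected utilities over $m$ candidates, taken up to positive affine transformations and with total indifference removed, form a sphere of dimension $n=m-2$. A Riemannian metric on this sphere measures disagreement between voters, and its volume provides a reference distribution of preferences. Durand, Kloeckner, Mathieu and Noirie~\cite{DKMN} showed that, for $m\geq4$, two axioms leave only the round metric. The first says that the preferences respecting all the agreements of two non-opposite voters form a geodesic segment. The second, neutrality, says that relabeling the candidates is an isometry.

The first axiom is very strong, since it prescribes every geodesic. This is what allows the proof in~\cite{DKMN} to invoke Beltrami's theorem~\cite{Beltrami}. We ask how much of it is needed. Call a voter $v$ a \emph{pole} if the axiom holds for the pairs that contain $v$. For example, the voter who likes candidate $j$ and is indifferent between the others is a pole exactly when changing the utility of $j$ alone always traces a geodesic. Finitely many poles prescribe only finitely many geodesics through a typical point.

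Known results recover all geodesics from some of them by linear algebra on the Christoffel symbols. On a surface, four geodesic foliations suffice (see~\cite{GL1}), so four poles suffice for $m=4$. In dimension $n$, Goldberg and Lychagin~\cite{GL2} and Pirio~\cite{Pirio} use $n+2$ foliations by totally geodesic \emph{hypersurfaces}, which constrain infinitely many directions at each point if $n\geq3$. Matveev~\cite[Section~2.1]{Matveev} uses finitely many geodesics through each point, twelve when $n=4$. Such an argument has $n^2(n+1)/2-n$ unknowns and $n-1$ equations per geodesic, so it needs at least $m(m-2)/2$ poles.

\medskip
\noindent\textbf{Contributions and plan.}
We show that $m+1$ poles are enough, provided that $m$ of them are in general position and the last is not equal or opposite to one of those. This is below the count above for every $m\geq5$, and the proof is global.

Section~\ref{sec:model} sets up the model. In Section~\ref{sec:body}, for $m\geq5$, we deduce from the poles that the metric is conformal to the Hessian of the support function of a convex body. In Section~\ref{sec:sections}, a uniqueness result for a singular wave equation shows that this body is an ellipsoid. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which weakens both axioms of~\cite{DKMN}, and shows that the number $m+1$ exceeds the optimum by at most three. In Section~\ref{sec:neutral}, we keep full neutrality and prove that a single pole forces roundness, unless it lies in an explicit finite set. For $m=4$ the exceptions are real. For $m\geq5$ we do not know whether they are.

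\section{Utility Space and Poles}\label{sec:model}

In this section, we fix the notation and describe the distance to a pole.

Let $m\geq4$ and $n=m-2$. Let $\cH=\{u\in\R^m:\sum u_i=0\}$, with the canonical inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The utility space without its indifference point is the $n$-sphere
\[
\cS=(\cH\setminus\{0\})/\R_{>0}.
\]
Its points are called \emph{voters}, and we use the same letter for a voter and for a vector representing her. A \emph{line} is the image in $\cS$ of a $2$-dimensional subspace of $\cH$. For $u\neq-v$, the \emph{unanimity segment} $[u,v]$ is the image of $\{(1-t)u+tv:0\leq t\leq1\}$. By~\cite{DKMN}, it consists of the voters who respect every weak preference between lotteries shared by $u$ and $v$.

Let $e_j$ be the orthogonal projection on $\cH$ of the $j$-th basis vector of $\R^m$. The voters $\pm e_j$ are called \emph{single-minded}. If $w$ is not single-minded, then after relabeling the candidates,
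\begin{equation}\label{eq:pairs}
w_1\neq w_2\quad\text{and}\quad w_3\neq w_4.
\end{equation}
Indeed, its smallest coordinate differs from its second largest, and its second smallest from its largest. A \emph{frame} is a family of $m$ voters of which any $m-1$ are linearly independent, such as $e_1,\dots,e_m$.

A \emph{metric} always means a smooth Riemannian metric $\xi$ on $\cS$. It is \emph{neutral} if all permutations of the coordinates are isometries. An inner product $\phi$ on $\cH$ defines a metric $\xi_\phi$, by identifying $\cS$ with the unit sphere of $\phi$. The canonical inner product gives the \emph{round metric} $\xi_0$. Here is the result that we improve. Its first assertion is the global form of Beltrami's theorem, obtained in~\cite{DKMN} on the way to the second.

\begin{thm}[Durand, Kloeckner, Mathieu and Noirie]\label{thm:old}
If every unanimity segment is a geodesic of $\xi$, then $\xi=\lambda\xi_\phi$ for some $\lambda>0$ and some inner product $\phi$. If $\xi$ is also neutral, then $\xi=\lambda\xi_0$.
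\end{thm}

A voter $v$ is a \emph{pole} of $\xi$ if $[u,v]$ is a geodesic for every $u\neq\pm v$. Equivalently, every line through $v$ is a geodesic. In particular, $v$ is a pole if and only if $-v$ is.

We write $g$ for the pullback of $\xi$ to $\cH\setminus\{0\}$. Thus $g_u$ is a positive semidefinite form on $\cH$ with kernel $\R u$, and $g_{tu}=t^{-2}g_u$ for $t>0$. Functions on $\cS$ are also regarded as $0$-homogeneous functions on $\cH\setminus\{0\}$.

\begin{prop}\label{prop:gauss}
Let $v$ be a pole. All half-lines from $v$ to $-v$ have the same length $L_v$. The length $r_v(u)$ of $[v,u]$, with $r_v(-v)=L_v$, is continuous on $\cS$, smooth off $\pm v$, and has connected level sets. Off $\R v$,
\begin{equation}\label{eq:gauss}
g(v,\cdot)=-\sqrt{g(v,v)}\;dr_v.
\end{equation}
\end{prop}

\begin{proof}
The half-lines form a smooth family of geodesics with fixed ends, parametrized by a sphere of dimension $n-1\geq1$. By the first variation formula, their length is constant. The same formula shows that the gradient of $r_v$ is the unit tangent to the half-lines, pointing away from $v$. This is~\eqref{eq:gauss}. Each level set with $0<r_v<L_v$ meets every half-line once, so it is a continuous image of the parameter sphere.\qed
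\end{proof}

\section{From Poles to a Convex Body}\label{sec:body}

In this section and the next, $m\geq5$, so that $n\geq3$. By~\eqref{eq:gauss}, the lines through a pole are orthogonal to a family of hypersurfaces. We show that this property spreads from a few voters to all of them, and that it produces a convex body.

For $y\in\cH$, the $1$-form $\|u\|\,g_u(y,\cdot)$ descends to a $1$-form $\eta_y$ on $\cS$. On the unit sphere, $\eta_y=\xi(Y,\cdot)$ with $Y(u)=y-\ip{y}{u}u$. At a given unit vector $u$, the linear map $y\mapsto\eta_y$ is onto $T^*_u\cS$, with kernel $\R u$. For $y=u$, the field $Y$ vanishes at $u$ and has derivative $-\mathrm{Id}$ there, so $d\eta_y=0$ at $u$ by the symmetry of $\xi$. Hence there is a smooth bundle map $B:T^*\cS\to\Lambda^2T^*\cS$ such that
\[
B(\eta_y)=d\eta_y\qquad\text{for all }y\in\cH.
\]
We call $\xi$ \emph{twist-free} if $B(\eta)=\theta\wedge\eta$ for some smooth $1$-form $\theta$. The maps $\eta\mapsto\theta\wedge\eta$ form a subbundle isomorphic to $T^*\cS$, so it is enough to check this at each point of a dense set.

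Fix $u$ and a basis $(\eta_i)$ of $T_u^*\cS$. Write
\[
\eta_y=\sum_i x_i(y)\,\eta_i,\qquad B(\eta_i)=\sum_{j\neq i}a_{ij}\,\eta_i\wedge\eta_j .
\]
For distinct $i,j,k$, the coefficient of $\eta_i\wedge\eta_j\wedge\eta_k$ in $B(\eta_y)\wedge\eta_y$ is
\begin{equation}\label{eq:Q}
Q_{ijk}=(a_{ij}-a_{kj})x_ix_k+(a_{jk}-a_{ik})x_ix_j+(a_{ki}-a_{ji})x_jx_k .
\end{equation}
This is a quadratic form in $y\in\cH$ with $u$ in its kernel. It vanishes at every pole $v$, since~\eqref{eq:gauss} gives $d\eta_v\wedge\eta_v=0$. The map $B$ has the required form at $u$ as soon as $a_{ij}$ does not depend on $i$. This holds in particular if all the $Q_{ijk}$ are zero.

The next proposition is a relative of Green's Strong Castelnuovo Lemma~\cite{Green}. We prove it directly.

\begin{prop}\label{prop:frame}
If $e_1,\dots,e_m$ and a voter $w$ who is not single-minded are poles, then $\xi$ is twist-free.
\end{prop}

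\begin{proof}
Assume~\eqref{eq:pairs}. Let $u$ have pairwise distinct coordinates. Then any $n$ of the covectors $\eta_i=\eta_{e_i}$ are independent at $u$. We use the basis $\eta_3,\dots,\eta_m$.

Fix $k\geq5$ and let $I=\{1,2,3,4,k\}$. The kernel of $Q_{34k}$ contains the $e_l$ with $l\notin I$, so $Q_{34k}$ descends to the $4$-dimensional space $V=\R^I/\R(1,\dots,1)$. There it satisfies
\begin{equation}\label{eq:ten}
Q(u,\cdot)=0,\qquad Q(e_i)=0\ \ (i\in I),\qquad Q(w)=0 .
\end{equation}
These are ten linear conditions on the ten-dimensional space of quadratic forms on $V$. Their determinant is a polynomial in $u\in V$, and we claim that it is not the zero polynomial.

The vectors $e_1,e_2,e_k$ span the hyperplane $\Pi=\{y_3=y_4\}$ of $V$. By~\eqref{eq:pairs}, the vectors $e_3,e_4,w$ are independent and none of them lies in $\Pi$. Choose a combination $u^*$ of $e_1,e_2,e_k$, with three nonzero coefficients, outside $\vect(e_3,e_4,w)$. Let $Q$ satisfy~\eqref{eq:ten} for $u^*$. It vanishes in three distinct directions of the $2$-dimensional space $\Pi/\R u^*$, hence on $\Pi$. So $Q(y)=(y_3-y_4)\Lambda(y)$ for a linear form $\Lambda$. Now~\eqref{eq:ten} forces $\Lambda$ to vanish on the basis $u^*,e_3,e_4,w$. Thus $Q=0$, which proves the claim.

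Consequently, for $u$ in a dense set, $Q_{34k}=0$ for all $k\geq5$. By~\eqref{eq:Q},
\[
a_{k4}=a_{34},\qquad a_{4k}=a_{3k},\qquad a_{k3}=a_{43}.
\]
For distinct $k,l\geq5$, we then get $Q_{3kl}=x_3\Lambda'$, where
\[
\Lambda'=(a_{3k}-a_{lk})x_l+(a_{kl}-a_{3l})x_k.
\]
Since $x_3(e_1)$ and $x_3(e_2)$ are nonzero, $\Lambda'$ vanishes at $e_1$ and $e_2$. It also vanishes at $u$ and at the $e_i$ with $i\geq3$, $i\neq k,l$. These vectors span $\cH$, so $\Lambda'=0$ and $a_{lk}=a_{3k}$. Altogether, $a_{ij}$ does not depend on $i$.\qed
\end{proof}

\begin{prop}\label{prop:orbit}
If $w$ is not single-minded and all its permutations are poles, then $\xi$ is twist-free.
\end{prop}

\begin{proof}
Let $Q$ be one of the forms~\eqref{eq:Q}. Given distinct candidates $i,j,k,l$, some permutation $y$ of $w$ has $y_i\neq y_j$ and $y_k\neq y_l$. Take the alternating sum of $Q$ over the four images of $y$ under the group generated by the transpositions $(ij)$ and $(kl)$. This gives $Q(e_i-e_j,e_k-e_l)=0$.

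It follows that $c_i=Q(e_i-e_j,e_i-e_k)$ does not depend on the distinct indices $j,k\neq i$, and that $Q(e_i-e_j)=c_i+c_j$. Comparing on the basis $(e_i-e_m)_{i<m}$, we find $Q(y)=\sum c_iy_i^2$ on $\cH$. Averaging over the permutations of $w$ gives $\sum c_i=0$. Since $u$ is in the kernel of $Q$, the product $c_iu_i$ does not depend on $i$. So $Q=0$ whenever all the $u_i$ and $\sum1/u_i$ are nonzero. This Zariski open condition holds at $u=e_1$, hence on a dense set.\qed
\end{proof}

The following integration argument is of a standard kind in affine differential geometry; compare~\cite{Kurose}.

\begin{prop}\label{prop:hessian}
If $\xi$ is twist-free, there is a convex body $K\subset\cH$, with smooth boundary of positive curvature, whose support function $F$ satisfies
\begin{equation}\label{eq:hess}
D^2F=E\,g
\end{equation}
for a smooth positive $1$-homogeneous function $E$ on $\cH\setminus\{0\}$.
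\end{prop}

\begin{proof}
Differentiating $d\eta_y=\theta\wedge\eta_y$ gives $d\theta\wedge\eta_y=0$ for all $y$. As $n\geq3$, we get $d\theta=0$. Since $\cS$ is simply connected, $\theta=d\tau$ for a function $\tau$, and the closed forms $e^{-\tau}\eta_y$ are exact. Their primitives vanishing at a base point depend linearly on $y$, so they can be written $\ip{P}{y}$ with $P:\cS\to\cH$ smooth. On $\cH\setminus\{0\}$, this reads $\ip{D_aP}{y}=E\,g(a,y)$ with $E=e^{-\tau}\|u\|$.

Put $F(u)=\ip{P(u)}{u}$. Since $g_u(\cdot,u)=0$, we have $\nabla F=P$, and~\eqref{eq:hess} follows. The function $F$ is $1$-homogeneous and $D^2F_u$ is positive definite on $u^\perp$. Such a function is the support function of a convex body with smooth boundary of positive curvature, and $\nabla F$ is the inverse of its Gauss map~\cite[Section~2.5]{Schneider}.\qed
\end{proof}

\section{Sections of the Convex Body}\label{sec:sections}

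So far we have used only a conformally invariant consequence of~\eqref{eq:gauss}. In this section, we use the full identity to prove that $K$ is an ellipsoid when the poles span $\cH$. We begin with a uniqueness lemma for an equation of Euler--Poisson--Darboux type.

\begin{lem}\label{lem:goursat}
On $R=[0,\alpha_0]\times[0,\beta_0]$, let $r=\alpha+\beta$, and let $a,b$ be functions such that $a-\frac1{2r}$ and $b-\frac1{2r}$ are of class $C^1$. Let $G$ be continuous on $R$, zero where $\alpha\beta=0$, and such that $G=O(r^2)$. Assume that where $\alpha\beta>0$, it is of class $C^2$ and satisfies
\[
\partial_\alpha\partial_\beta G=a\,\partial_\alpha G+b\,\partial_\beta G .
\]
Then $G=0$.
\end{lem}

\begin{proof}
The right-hand side equals $\partial_\alpha(aG)+\partial_\beta(bG)+cG$, with $c=-\partial_\alpha a-\partial_\beta b$. For some constant $C$, we have $|a|,|b|\leq\frac1{2r}+C$ and $|c|\leq r^{-2}+C$. So $aG$ and $bG$ extend continuously by zero to the axes, and $cG$ is bounded. Integrating over $[\varepsilon,\alpha]\times[\varepsilon,\beta]$ and letting $\varepsilon\to0$ gives
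\[
G(\alpha,\beta)=\int_0^\beta(aG)(\alpha,t)\,dt+\int_0^\alpha(bG)(t,\beta)\,dt+\int_0^\alpha\!\!\int_0^\beta cG .
\]
For $\kappa>0$, let $M=\sup|G|\,r^{-2}e^{-\kappa r}$, which is finite. Then
\[
|G|\leq Me^{\kappa r}\Big(\frac{r\beta}2+\frac{r\alpha}2+\alpha\beta+\frac{2Cr^2}{\kappa}+\frac{Cr^2}{\kappa^2}\Big)
\leq Mr^2e^{\kappa r}\Big(\frac34+\frac{2C}{\kappa}+\frac{C}{\kappa^2}\Big).
\]
For large $\kappa$ the last factor is less than $1$, so $M=0$.\qed
\end{proof}

\begin{prop}\label{prop:sections}
Let $\xi$ be twist-free, let $K$ be as in Proposition~\ref{prop:hessian}, and let $v,w$ be non-proportional poles. There is an ellipsoid $\mathcal E$ in $Z=\{v,w\}^\perp$ such that every nonempty section of $K$ parallel to $Z$ is a translate of $\rho\,\mathcal E$ for some $\rho\geq0$.
\end{prop}

\begin{proof}
We locate a point $k\in\cH$ by $p=\ip{k}{v}$, $q=\ip{k}{w}$ and its orthogonal projection $\zeta$ on $Z$. Let $\Omega$ be the image of $K$ in the $(p,q)$-plane. For $z\in Z\setminus\{0\}$ and $(p,q)\in\Omega$, let
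\[
G_z(p,q)=\max\{\ip{\zeta}{z}:(p,q,\zeta)\in K\}.
\]
As a function of $z$, this is the support function of the section above $(p,q)$.

\smallskip
\emph{Step 1: the height in the direction of a pole.}
By~\eqref{eq:gauss} and~\eqref{eq:hess},
\[
d\ip{\nabla F}{v}=-E\sqrt{g(v,v)}\,dr_v.
\]
The level sets of $r_v$ are connected. Hence $\ip{\nabla F}{v}=f_v(r_v)$, where $f_v$ is continuous on $[0,L_v]$, smooth inside, and $f_v'(r_v)=-E\sqrt{g(v,v)}<0$. Therefore
\begin{equation}\label{eq:Fvv}
D^2F(v,v)=f_v'(r_v)^2/E .
\end{equation}
Restricting $\ip{\nabla F}{v}$ to a line through $v$, parametrized by arc length, shows that $f_v$ extends to a smooth even function near $0$. Moreover $f_v''(0)\neq0$, because $E\sqrt{g(v,v)}$ is comparable to $r_v$ near $v$. So $A_v=f_v''/f_v'$ has the property that $A_v(r)-1/r$ is smooth on $[0,L_v)$. The same holds for $w$.

\smallskip
\emph{Step 2: $\Omega$ is a rectangle in suitable coordinates.}
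Let $\Gamma$ be the line through $v$ and $w$. Its length is both $2L_v$ and $2L_w$, so we write $L=L_v=L_w$. Let $\ell\in(0,L)$ be the length of $[v,w]$. For $(\alpha,\beta)\in[0,L-\ell]\times[0,\ell]$, put
\[
r=\alpha+\beta,\qquad s=\ell+\alpha-\beta,\qquad p=f_v(r),\qquad q=f_w(s).
\]
This defines a continuous injection of the rectangle into the $(p,q)$-plane, which is a diffeomorphism in the interior.

The support function of $\Omega$ is $(t_1,t_2)\mapsto F(t_1v+t_2w)$. So the points of $K$ above $\partial\Omega$ are the $\nabla F(u)$ with $u\in\Gamma$. On the four arcs $[v,w]$, $[w,-v]$, $[-v,-w]$ and $[-w,v]$ of $\Gamma$, the pair $(r,s)=(r_v,r_w)$ runs through the sides $\alpha=0$, $\beta=\ell$, $\alpha=L-\ell$ and $\beta=0$ respectively. Thus the boundary of the rectangle is mapped onto $\partial\Omega$. By the Jordan curve theorem, the rectangle is mapped onto $\Omega$.

Since $K$ is strictly convex, the sections above $\partial\Omega$ are single points. At points of $\partial\Omega$, therefore, $G_z$ is linear in $z$, and it is continuous in $(p,q)$ by compactness of $K$.

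\smallskip
\emph{Step 3: a linear equation that does not depend on $z$.}
The function $F_z(t_1,t_2)=F(z+t_1v+t_2w)$ is smooth on $\R^2$, with positive definite Hessian. For $(p,q)$ interior to $\Omega$, the function $F_z-pt_1-qt_2$ tends to $+\infty$ at infinity, so it has a unique minimizer. Let $u=z+t_1v+t_2w$ be the corresponding vector. Then $\nabla F(u)$ lies in the section above $(p,q)$, and in particular $r_v(u)=r$ and $r_w(u)=s$. Every $k$ in this section satisfies $\ip{k}{z}\leq F(u)-pt_1-qt_2$, with equality for $k=\nabla F(u)$.

Hence $-G_z$ is the Legendre transform of $F_z$. It is smooth inside $\Omega$, and $D^2G_z=-(D^2F_z)^{-1}$. By~\eqref{eq:Fvv}, the diagonal entries of $D^2F_z$ are $f_v'(r)^2/E$ and $f_w'(s)^2/E$. It follows that
\[
f_v'(r)^2\,\partial_p^2G_z=f_w'(s)^2\,\partial_q^2G_z,
\]
that is, $(\partial_r^2-A_v(r)\partial_r)G_z=(\partial_s^2-A_w(s)\partial_s)G_z$. As $\partial_\alpha=\partial_r+\partial_s$ and $\partial_\beta=\partial_r-\partial_s$, this becomes
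\begin{equation}\label{eq:wave}
\partial_\alpha\partial_\beta G_z=\frac{A_v(r)-A_w(s)}2\,\partial_\alpha G_z+\frac{A_v(r)+A_w(s)}2\,\partial_\beta G_z .
\end{equation}
If $\alpha_0<L-\ell$ and $\beta_0<\ell$, then $r<L$ and $0<s<L$ on $[0,\alpha_0]\times[0,\beta_0]$. By Step~1, the coefficients of~\eqref{eq:wave} satisfy the assumption of Lemma~\ref{lem:goursat} there.

\smallskip
\emph{Step 4: expansion at the corner $r=0$.}
Near the point $\nabla F(v)=(p_0,q_0,\zeta_0)$, the body $K$ is given by $\Psi(q,\zeta)\leq p_0-p$, where $\Psi$ is smooth and has a nondegenerate minimum $0$ at $(q_0,\zeta_0)$. Since $p_0-f_v(r)=O(r^2)$, the cap $K\cap\{p\geq f_v(r)\}$ has diameter $O(r)$.

Let $Q$ be the quadratic form $\frac12D^2_\zeta\Psi(q_0,\zeta_0)$ on $Z$. Let $\mathcal E=\{Q\leq1\}$, and let $N$ be the support function of $\mathcal E$. For $(p,q)\in\Omega$ near the corner, let $\zeta(q)$ minimize $\Psi(q,\cdot)$, and put
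\[
\delta=\big(p_0-p-\Psi(q,\zeta(q))\big)^{1/2}=O(r).
\]
For $\zeta=O(r)$, Taylor's formula gives
\[
\Psi(q,\zeta(q)+\zeta)-\Psi(q,\zeta(q))=(1+O(r))\,Q(\zeta).
\]
So the section lies between the two ellipsoids $\zeta(q)+(1\pm Cr)\delta\,\mathcal E$, for a constant $C$. For each $z$, uniformly up to $\partial\Omega$, we obtain
\begin{equation}\label{eq:corner}
G_z=\ip{\zeta(q)}{z}+\delta N(z)+O(r^2).
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
Take finitely many $z_j\in Z\setminus\{0\}$ and real numbers $\gamma_j$ with $\sum\gamma_jz_j=0$ and $\sum\gamma_jN(z_j)=0$. The function $G=\sum\gamma_jG_{z_j}$ is continuous on $\Omega$ and solves~\eqref{eq:wave}. It vanishes on $\partial\Omega$ by Step~2, and it is $O(r^2)$ by~\eqref{eq:corner}. By Lemma~\ref{lem:goursat}, $G=0$ on $\Omega$.

For fixed $(p,q)$, the assignment $(z,N(z))\mapsto G_z(p,q)$ thus respects all linear relations, and extends to a linear form on $Z\times\R$. In other words, $G_z(p,q)=\ip{c}{z}+\rho N(z)$ for some $c\in Z$ and $\rho\in\R$. Finally $\rho\geq0$, because $G_z+G_{-z}\geq0$.\qed
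\end{proof}

Characterizations of ellipsoids by families of sections have a long history; see~\cite{AM1,AM2}. We need the following one.

\begin{lem}\label{lem:ellipsoid}
Let $n\geq3$, and let $K\subset\R^{n+1}$ be a convex body with smooth boundary of positive curvature. Denote the coordinates by $x_0,\dots,x_n$. Assume that for each pair $i\neq j$, the nonempty sections of $K$ obtained by fixing $x_i$ and $x_j$ are translates of nonnegative multiples of one ellipsoid. Then $K$ is an ellipsoid.
\end{lem}

\begin{proof}
Above the interior of its projection along the $x_0$-axis, $K$ is given by $(x_0-\mu_0)^2\leq h$, where $\mu_0$ and $h$ are smooth functions of $x_1,\dots,x_n$. Here $\mu_0$ locates the midpoints of the chords parallel to that axis.

Let $k\geq1$. As $n\geq3$, we can choose distinct $i,j\notin\{0,k\}$. The corresponding sections have equations $Q(x-c)\leq\rho^2$. Here $Q$ is a fixed positive definite form in the variables other than $x_i,x_j$, with coefficient $1$ on $x_0^2$, and $c,\rho$ depend only on $(x_i,x_j)$. Completing the square in $x_0$ shows that $\partial_k\mu_0$ is constant and that $\partial_k^2h$ is a negative constant. This holds for all $k\geq1$, so $\mu_0$ is affine and $h$ is a polynomial. In the same way, the midpoint function $\mu_k$ of the chords parallel to the $x_k$-axis is affine for every $k$.

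The polynomial $\Phi=(x_0-\mu_0)^2-h$ is negative inside $K$. It vanishes on a dense part of $\partial K$, hence on all of it. Each $\partial_k^2\Phi$ is a positive constant $c_k$. On a chord parallel to the $x_k$-axis, $\Phi$ is thus a quadratic function vanishing at both ends, so $\partial_k\Phi=c_k(x_k-\mu_k)$. All the partial derivatives of $\Phi$ are therefore affine, and $\Phi$ has degree two. It has a critical point inside $K$ and vanishes somewhere on each ray from that point. So its quadratic part is positive definite, and $K=\{\Phi\leq0\}$ is an ellipsoid.\qed
\end{proof}

\begin{prop}\label{prop:rigid}
Let $m\geq5$. If $\xi$ is twist-free and its poles span $\cH$, then $\xi=\lambda\xi_\phi$ for some $\lambda>0$ and some inner product $\phi$.
\end{prop}

\begin{proof}
Take a basis $v_0,\dots,v_n$ of $\cH$ made of poles, and use the coordinates $x_i=\ip{\cdot}{v_i}$. By Proposition~\ref{prop:sections} and Lemma~\ref{lem:ellipsoid}, $K$ is an ellipsoid. So $F$ is the sum of a linear form and the norm of an inner product $\phi$. The Hessian of this norm is the norm times the pullback of $\xi_\phi$. By~\eqref{eq:hess}, $\xi=e^{2\sigma}\xi_\phi$ for a smooth function $\sigma$.

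A pole $v$ of $\xi$ is also a pole of $\xi_\phi$. Applying~\eqref{eq:gauss} to both metrics gives $dr_v=e^\sigma dr_v^\phi$, where $r_v^\phi$ is the distance to $v$ for $\xi_\phi$. Hence $d\sigma\wedge dr_v^\phi=0$. The forms $dr^\phi_{v_0}$ and $dr^\phi_{v_1}$ are independent off the line through $v_0$ and $v_1$, so $\sigma$ is constant.\qed
\end{proof}

\section{Characterization of the Round Metric}\label{sec:main}

In this section, we prove the main theorem, then bound from below the number of poles that any such statement requires.

\begin{thm}[finitely many poles]\label{thm:main}
Let $m\geq4$. Let $v_1,\dots,v_m$ be a frame, and let $w$ be a voter proportional to none of its members. A smooth Riemannian metric $\xi$ on $\cS$ is a positive multiple of $\xi_0$ if and only if it has the two properties below.
\begin{enumerate}
\item[(a)] The voters $v_1,\dots,v_m,w$ are poles of $\xi$.
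\item[(b)] The $\xi$-distance between $e_i$ and $e_j$ is the same for all $i\neq j$.
\end{enumerate}
Property (a) alone holds if and only if $\xi=\lambda\xi_\phi$ for some $\lambda>0$ and some inner product $\phi$ on $\cH$. For $m=4$, the five voters in (a) may be replaced by any four pairwise non-proportional voters.
\end{thm}

\begin{proof}
Every voter is a pole of $\lambda\xi_\phi$, and $\lambda\xi_0$ satisfies (b). For the converse, we first show that (a) implies $\xi=\lambda\xi_\phi$.

Let $m\geq5$. The frame satisfies a relation $\sum t_iv_i=0$ with all $t_i\neq0$, so some linear automorphism of $\cH$ sends each $t_iv_i$ to $e_i$. Linear automorphisms send lines to lines and permute the metrics $\xi_\phi$. For this implication we may thus assume that $v_i=e_i$, and then $w$ is not single-minded. Propositions~\ref{prop:frame} and~\ref{prop:rigid} give $\xi=\lambda\xi_\phi$.

For $m=4$ we use the classical argument mentioned in the introduction. In an affine chart with Christoffel symbols $\Gamma$, the line through $x$ with direction $a$ has zero geodesic curvature at $x$ if and only if $\det(a,\Gamma_x(a,a))=0$. Off the lines joining two of the four poles, this binary cubic has four distinct roots, so it vanishes. By continuity all lines are geodesics, and the first assertion of Theorem~\ref{thm:old} applies.

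Now let $\xi=\lambda\xi_\phi$ satisfy (b), and let $\nu_i=\phi(e_i,e_i)^{1/2}$. There is a number $c<1$ such that $\phi(e_i,e_j)=c\,\nu_i\nu_j$ for all $i\neq j$. Pairing $\sum_je_j=0$ with $e_i$ gives
\[
(1-c)\,\nu_i=-c\sum_j\nu_j .
\]
So the $\nu_i$ are equal and $c=-1/(m-1)$. Hence $\phi$ is a multiple of the canonical inner product, and $\xi_\phi=\xi_0$.\qed
\end{proof}

With $v_i=e_i$, property (a) says that two kinds of change of opinion follow geodesics: revising the utility of one candidate, and moving toward one fixed voter who is not single-minded. The assumptions of Theorem~\ref{thm:old} imply (a) and (b). Conversely, Theorem~\ref{thm:main} derives from (a) and (b) both neutrality and the geodesic axiom for all pairs.

\begin{prop}\label{prop:lower}
Let $m\geq4$, and let $\mathcal V$ be a set of voters whose span has dimension at most $m-3$. There is a metric, not a multiple of $\xi_0$, that satisfies (b) and has every member of $\mathcal V$ as a pole.
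\end{prop}

\begin{proof}
Let $W\supset\mathcal V$ have codimension two in $\cH$, and let $\vartheta$ be the polar angle of the projection on $W^\perp$. Take a nonzero smooth function $\chi\geq0$ on $\cS$ whose support avoids $W$ and the segments $[e_i,e_j]$. Put $\xi=\xi_0+\chi\,d\vartheta^2$. The added term vanishes along the lines through points of $W$, and along the $[e_i,e_j]$. Since $\xi\geq\xi_0$, the segments $[e_i,e_j]$ and $[u,v]$ with $v\in\mathcal V$ keep their lengths and remain shortest paths.\qed
\end{proof}

The smallest number of voters that can play the role of (a) therefore lies between $m-2$ and $m+1$.

\section{Application: Neutral Metrics with One Pole}\label{sec:neutral}

In this section, we keep the neutrality axiom of~\cite{DKMN} and reduce the geodesic axiom to a single voter.

\begin{thm}[one pole]\label{thm:one}
Say that a voter $w$ is \emph{decisive} if every neutral smooth Riemannian metric with pole $w$ is a multiple of $\xi_0$.
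\begin{enumerate}
\item For $m\geq5$, every voter who is not single-minded is decisive.
\item For $m=4$, a voter is decisive if and only if she is not a permutation of $(1,1,-1,-1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\xi$ be neutral, with pole $w$. Then $\xi$ satisfies (b), and all permutations of $w$ are poles. They span $\cH$, since their differences include nonzero multiples of all the $e_i-e_j$. If $m\geq5$ and $w$ is not single-minded, Propositions~\ref{prop:orbit} and~\ref{prop:rigid} give $\xi=\lambda\xi_\phi$, and Theorem~\ref{thm:main} gives $\xi=\lambda\xi_0$.

Now let $m=4$. We use coordinates $x_1,x_2,x_3$ in the orthonormal basis
\[
b_1=\tfrac12(1,1,-1,-1),\quad b_2=\tfrac12(1,-1,1,-1),\quad b_3=\tfrac12(1,-1,-1,1).
\]
A permutation of the candidates permutes these coordinates and changes an even number of signs, and every such transformation occurs. If $w$ has three nonzero coordinates, the sign changes give four pairwise non-proportional poles. If it has exactly two, its orbit contains at least six. In both cases Theorem~\ref{thm:main} applies. It remains to construct a neutral metric, not a multiple of $\xi_0$, with poles $b_1,b_2,b_3$.

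For small $\varepsilon\neq0$, let
\[
\Phi(x)=\tfrac12(x_1^2+x_2^2+x_3^2-1)-\varepsilon x_1x_2x_3,\qquad K=\{x:\|x\|\leq2,\ \Phi(x)\leq0\}.
\]
This is a convex body with smooth boundary of positive curvature. It is a known example of a non-ellipsoid with three families of parallel elliptic sections; compare the work of Alonso and Mart\'in~\cite{AM1,AM2}. Let $F$ be its support function. For $x\in\partial K$, put
\[
u=\nabla\Phi(x),\qquad M=\begin{pmatrix}D^2\Phi(x)&u\\u^{\mathsf T}&0\end{pmatrix}.
\]
We have $\det M<0$, because $D^2\Phi(x)$ is positive definite. Let $E$ be the $1$-homogeneous function with $E(\nabla\Phi(x))=-\det M$. Then $g=D^2F/E$ defines a smooth metric $\xi$ on $\cS$. It is neutral, since $\Phi$ is invariant under permutations of the candidates.

There is a function $t$ with $\nabla\Phi(\nabla F(u))=t(u)\,u$, and $t=1$ at the vectors $u=\nabla\Phi(x)$. Differentiate this identity at such a vector, and use $\ip{u}{D^2F_u\,a}=0$. We find that $M$ sends $(D^2F_u\,a,-dt(a))$ to $(a,0)$. So $D^2F_u$ is the upper left block of $M^{-1}$.

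Let $\zeta=(x_2,x_3)^{\mathsf T}$ and $J=\left(\begin{smallmatrix}1&-\varepsilon x_1\\-\varepsilon x_1&1\end{smallmatrix}\right)$. The minor of $M$ obtained by deleting the first row and column is
\[
\det\begin{pmatrix}J&J\zeta\\(J\zeta)^{\mathsf T}&0\end{pmatrix}=-(\det J)\,\zeta^{\mathsf T}J\zeta=-\psi(x_1),
\]
where $\psi(x_1)=(1-\varepsilon^2x_1^2)(1-x_1^2)$. By Cramer's rule and homogeneity, $D^2F(b_1,b_1)=\psi(x_1)/E$ everywhere, with $x_1=\ip{\nabla F}{b_1}$. Hence $g(b_1,b_1)=\psi(x_1)/E^2$, while $g(b_1,\cdot)=dx_1/E$. Off $\R b_1$, the form
\[
\frac{g(b_1,\cdot)}{\sqrt{g(b_1,b_1)}}=\frac{dx_1}{\sqrt{\psi(x_1)}}
\]
is therefore exact. So the unit tangent field of the lines through $b_1$ is a gradient. The integral curves of a unit gradient field are geodesics, so $b_1$ is a pole. By neutrality, so are $b_2$ and $b_3$.

If $\xi$ were a multiple of $\xi_0$, then $D^2F_u$ would be a multiple of the identity on $u^\perp$ for all $u$. The surface $\partial K$ would be totally umbilical, hence a sphere. As it contains the $\pm b_i$, it would be the unit sphere, which is false for $\varepsilon\neq0$.\qed
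\end{proof}

This example also shows that, for $m=4$, ``any four'' cannot be replaced by ``any three'' in Theorem~\ref{thm:main}.

\section{Conclusion}

Among smooth Riemannian metrics, the round metric is singled out, up to scale, by $m+1$ suitable poles and the equidistance of $e_1,\dots,e_m$. The generalization of the Impartial Culture proposed in~\cite{DKMN} is the normalized volume of this metric, so it rests on these weaker assumptions as well.

For $m\geq5$, we have not determined the exact number of poles needed. In particular, we do not know whether the extra voter $w$ can be dropped from Theorem~\ref{thm:main}. A positive answer would make the single-minded voters decisive too. Our proof uses $w$ only in~\eqref{eq:ten}, where it cannot be omitted, because five points of a projective plane always lie on a conic.

\end{document}
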